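# CascadeZO: Dimension-Free Zeroth-Order Optimization of Weakly Convex Losses with Multi-Scale Perturbation Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimization trains a model with forward passes alone, but its classical cost grows with the number of parameters. For nonconvex losses, the best dimension-free guarantee we know under pointwise Hessian bounds pays for the whole trace norm of the Hessian. We propose **CascadeZO**, which gives each scale of curvature its own perturbation budget. Suppose that every Hessian has eigenvalues in $[-\rho,L]$ and effective dimension at most $k(\lambda)$ at scale $\lambda$. The eigenvectors may be unknown and may change from point to point. With initial gap $\Delta$ and gradient variance $\sigma^2$, CascadeZO finds an $\varepsilon$-stationary point with an expected number of two-point queries at most

$$
(L/\rho)^{o(1)}\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\Big(\sup_{\rho\le\lambda\le L}k(\lambda)\sqrt{\lambda/\rho}+k(\rho)\frac{\sigma^2}{\varepsilon^2}\Big).
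$$

If the square roots of the absolute eigenvalues sum to at most $M$ and $\rho\Delta\ge\varepsilon^2$, this is $M\sqrt\rho\,\Delta\varepsilon^{-2}(1+\sigma^2/\varepsilon^2)$ up to a subpolynomial factor. We prove a matching lower bound for all randomized algorithms. It holds in high dimension, when per-sample smoothness is unrestricted and $\rho\Delta/\varepsilon^2$ lies between a constant and $M/\sqrt\rho$ divided by a logarithm.

## 1. Introduction

Backpropagation accounts for much of the memory needed to fine-tune a large language model. ZO methods such as MeZO (Malladi et al., 2023) avoid it by comparing the loss at two perturbed copies of the parameters. Each comparison returns one number, and the classical analysis charges a factor of the dimension $d$ for this (Ghadimi & Lan, 2013).

Anisotropic curvature offers a way around that factor. CurvZO (Wang et al., 2026) perturbs coordinates at frequencies proportional to the square root of a curvature score, and adjusts its budget to the effective support of those scores. Its analysis aims at a guarantee governed by a pointwise sum of square roots of curvatures. Its authors leave coupling between parameters open.

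However, we know of no dimension-free guarantee of this square-root type for the Hessians of nonconvex losses. The bound of Yue et al. (2023) keeps a term linear in $d$ and needs a Lipschitz Hessian. The bound of Akiyama (2026) is dimension-free, but it charges every eigenvalue in full.

We therefore ask: *How many perturbations does a nonconvex loss require when its sharp directions are coupled, unknown and moving?*

Our answer is that the relevant scale is set by the most negative curvature, $\rho$. A proximal step at scale $\lambda\ge4\rho$ clips all larger eigenvalues to $\lambda$. The clipped loss has a gradient that barely reacts to isotropic noise, even at points chosen after the noise is seen. A first-order method can therefore run on it with ZO estimates whose Euclidean error is far larger than the gradient itself. In this work, we use this fact recursively, building long proximal steps out of short ones.

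Our contributions are as follows:

- **Uniform Insensitivity to Perturbation Noise.** Pointwise operator-norm and trace-norm bounds on the Hessian make the gradient insensitive to a Gaussian displacement, simultaneously over a whole ball. No convexity is needed (Lemma 3.4).
- **Multi-Scale Budget Selection.** For smooth weakly convex losses, we approximate proximal gradients from noisy two-point queries, without estimating any eigenvector (Propositions 3.7 and 3.8).
- **A Dimension-Free Accelerated Rate.** We prove the bound in the abstract (Theorem 3.9). In its noise term, an eigenvalue larger than $\rho$ counts only as much as one equal to $\rho$, apart from the subpolynomial factor.
- **Lower Bounds.** In an explicit accuracy range, with per-sample smoothness unrestricted, the rate is optimal up to a subpolynomial factor for every Schatten exponent in $[1/2,1]$. Its noise term is optimal for arbitrary eigenvalue profiles up to a further logarithm (Theorem 4.1 and Corollary 4.2).

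## 2. Preliminaries

### 2.1. Zeroth-Order Optimization

We minimize $f(x)=\mathbb E F(x;\xi)$ over $\mathbb R^d$, starting from $y_0$ with $f(y_0)-\inf f\le\Delta$. A *query* selects two points and returns the exact values of $F(\cdot;\xi)$ at both, for one fresh sample $\xi$. A random point $\hat x$ is *$\varepsilon$-stationary* if $\mathbb E|\nabla f(\hat x)|^2\le\varepsilon^2$.

We write $|\cdot|$ for the Euclidean norm, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ for random vectors, and $\|\cdot\|_*$ for the trace norm. The constants $C,c>0$ are absolute.

**Assumption 2.1 (Sampling Noise).** For all $x$, we have $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\|\nabla F(x;\xi)-\nabla f(x)\|_2\le\sigma$. Each $\nabla F(\cdot;\xi)$ is $L(\xi)$-Lipschitz, with $\mathbb E L(\xi)^2\le\bar L^2<\infty$.

The constant $\bar L$ only sets the finite-difference radius. It does not enter our query bounds.

### 2.2. Curvature in ZO

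MeZO's analysis bounds the Hessian on a neighborhood by one matrix of low effective rank. Akiyama (2026) removes this envelope. Assuming only $\|\nabla^2f(x)\|_*\le H$ at each point, that work obtains $O(H\Delta/\varepsilon^2)$ queries with exact values. Yue et al. (2023) introduce $M=\sup_x\sum_i|\lambda_i(\nabla^2f(x))|^{1/2}$. For nonconvex losses with Lipschitz Hessian, they state the bound $\tilde O(M\varepsilon^{-7/4}+d\varepsilon^{-3/2})$.

CurvZO uses the diagonal Fisher analogue of $M$, but the constant in its variance bound can grow with $d$. For a fixed gradient $g$ with nonzero entries and sampling probabilities $\pi_i$, its moment identity gives a second moment of at least $(\sum_i\pi_i^{-1})(\sum_j\pi_jg_j^2)$, to leading order. For $\pi_i\propto|g_i|$, Chebyshev's sum inequality shows that this is at least $d|g|^2$. We therefore allocate perturbations across scales of curvature instead of across coordinates.

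With gradients, small negative curvature is known to help. The deterministic rate is $\tilde O(\sqrt{L\rho}\,\Delta/\varepsilon^2)$ (Carmon et al., 2018), and the leading noise term is $\tilde O(\rho\Delta\sigma^2/\varepsilon^4)$ (Allen-Zhu, 2018).

Several of our tools come from earlier work:

- Descent on the Moreau envelope follows Davis & Drusvyatskiy (2019).
- Recursive regularization is due to Allen-Zhu (2018) and Foster et al. (2019). Multilevel debiasing of proximal gradients is due to Asi et al. (2021).
- Nesting across spectral scales appears in Kelner et al. (2022) and Dereziński et al. (2025).
- Sketches of effective-dimension size and their iterative refinement appear, for convex problems, in Pilanci & Wainwright (2016) and Lacotte & Pilanci (2022).

The new ingredient is the uniform estimate in Section 3.1, which lets these tools operate on a nonconvex loss with rotating Hessians.

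## 3. CascadeZO

We make two assumptions on the loss. Both concern one point at a time.

**Assumption 3.1 (Weak Convexity).** The loss $f$ is twice continuously differentiable, and $-\rho I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $0<\rho\le L$. We put $\kappa=L/\rho$.

**Assumption 3.2 (Effective Dimension).** A nonincreasing function $k:[\rho,L]\to[1,\infty)$ satisfies

$$
\sum_{i=1}^d\min\Big\{1,\frac{|\lambda_i(\nabla^2f(x))|}{\lambda}\Big\}\le k(\lambda)\qquad\text{for all }x,\lambda.
$$

We set $k(\lambda)=k(L)$ for $\lambda>L$.

A *tilt* is a function $h=f$ or $h=f-\langle\nabla f(b),\cdot\rangle$, where $b$ is a stored point. For $\lambda\ge4\rho$, its Moreau envelope is

$$
h_\lambda(y)=\min_x\Big\{h(x)+\frac\lambda2|x-y|^2\Big\}.
$$

The minimizer $\bar x$ is unique, and $\nabla h_\lambda(y)=\nabla h(\bar x)=\lambda(y-\bar x)$. By the inverse function theorem, $\phi=h_\lambda$ is $C^2$. Each eigenvalue $a$ of $\nabla^2f(\bar x)$ becomes an eigenvalue $a\lambda/(a+\lambda)$ of $\nabla^2\phi(y)$. Hence $\nabla^2\phi\succeq-2\rho I$ and, with $k=k(\lambda)$,

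$$
\|\nabla^2\phi(y)\|_{\rm op}\le\lambda,\qquad\|\nabla^2\phi(y)\|_*\le2\lambda k\qquad\text{for all }y.\tag{1}
$$

CascadeZO never computes $\bar x$ or the vector $\nabla h_\lambda(y)$. It finds a point, possibly far from $\bar x$, at which the gradient of $h$ is close to $\nabla h_\lambda(y)$.

### 3.1. Insensitivity to Perturbation Noise

**Definition 3.3 (Sketch).** Given $m\ge1$ and $\alpha>0$, put

$$
P=\lceil m(1+2\sigma^2/\alpha^2)\rceil,\qquad\nu=\frac{\alpha}{\bar L\sqrt m\,(d+4)^{3/2}}.
$$

Draw independent $u_1,\dots,u_P\sim\mathcal N(0,I)$ and let

$$
D_i=\frac{F(x+\nu u_i;\xi_i)-F(x-\nu u_i;\xi_i)}{2\nu}.
$$

If $h$ is tilted at $b$, subtract from $D_i$ the same difference at $b$, using the same $u_i$ and a fresh sample. The *$(m,\alpha)$-sketch* of $\nabla h(x)$ is $\hat g=P^{-1}\sum_iD_iu_i$. It uses at most $2P$ queries.

For $m\ll d$, the sketch is dominated by isotropic noise. The next lemma shows that $\nabla\phi$ hardly sees this noise.

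**Lemma 3.4 (Uniform Insensitivity).** *Let $\phi$ be any $C^2$ function satisfying (1) with $k\ge1$. Let $G\sim\mathcal N(0,I)$, $a\in\mathbb R^d$, $s\ge0$ and $0<\delta\le1$. Then*

$$
\|\nabla\phi(a+sG)-\nabla\phi(a)\|_2\le4\lambda s\sqrt k,\tag{2}
$$

$$
\Big\|\sup_{v\in\mathbb R^d}\big(|\nabla\phi(a+v+sG)-\nabla\phi(a+v)|-\delta\lambda|v|\big)\Big\|_2\le\frac{20\lambda s\sqrt k}{\delta}.\tag{3}
$$

A fixed-point estimate of the same kind as (2) appears in Akiyama (2026). We need the supremum in (3), because later iterates depend on earlier noise.

**Proposition 3.5 (Simulation).** *Let $\phi$ satisfy (1), let $m\ge k\ge1$, and fix $y$. Let $\hat g_1,\dots,\hat g_N$ be $(m,\alpha)$-sketches of $g_i=\nabla h(x_i)$, taken in order at adaptively chosen points. Let the scalars $|c_i|\le A/\lambda$ be determined before the first sketch. With $\Gamma=\alpha+\max_i\|g_i\|_2$,*

$$
\Big\|\nabla\phi\Big(y+\sum_ic_i\hat g_i\Big)-\nabla\phi\Big(y+\sum_ic_ig_i\Big)\Big\|_2\le27N^2A\,\Gamma\,(k/m)^{1/4}.
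$$

Appendices A and B prove these two statements.

### 3.2. Proximal Gradients from Scalar Feedback

**Definition 3.6 (Solver).** A *$\lambda$-solver of cost $(B,V)$* takes any tilt $h$, point $y$ and tolerance $\alpha>0$. With at most $B+V\sigma^2/\alpha^2$ expected queries, it returns $x$ such that

$$
\|\nabla h(x)-\nabla h_\lambda(y)\|_2\le\tfrac12|\nabla h_\lambda(y)|+\alpha.
$$

For $\lambda\ge\max\{2L,4\rho\}$, returning $y$ is a solver of cost $(0,0)$. Indeed, $|\nabla h(y)-\nabla h(\bar x)|\le(L/\lambda)|\nabla h_\lambda(y)|$.

To improve the factor $1/2$, we tilt the loss at the current answer and solve again for the remaining error.

**Proposition 3.7 (Refinement).** *Let $\lambda\ge4\rho$ and $0<\eta\le1/2$. From a $\lambda$-solver of cost $(B,V)$, one obtains error at most $\eta|\nabla h_\lambda(y)|+\alpha$. The expected number of queries is at most*

$$
C\log(1/\eta)\Big[B+\frac{k(\lambda)}{\eta^2}+\Big(V+\frac{k(\lambda)}{\eta^2}\Big)\frac{\sigma^2}{\alpha^2}\Big].
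$$

Appendix C gives the procedure and its proof.

### 3.3. Multi-Scale Budget Selection

A proximal problem at scale $\lambda/K$ can be written in terms of $h_\lambda$, and then has condition number $O(K)$. We solve it with an accelerated method, fed with sketches taken at the outputs of the refined $\lambda$-solver.

**Proposition 3.8 (Change of Scale).** *Let $K=2^I$, where the integer $I$ is at least an absolute constant $I_0$, and let $\lambda/K\ge4\rho$. A $\lambda$-solver of cost $(B,V)$ yields a $(\lambda/K)$-solver of cost*

$$
\big(I^9\sqrt K\,B+K^{43}k(\lambda),\ \ I^9V+K^{43}k(\lambda)\big).
$$

Appendix D gives the construction and its proof. The large power of $K$ is additive, so it does not compound across scales. The noise cost $V$ is multiplied only by a power of $\log K$.

### 3.4. Convergence Analysis

CascadeZO uses the scales $\lambda_j=4\rho K^j$, up to the first index $J\ge0$ with $\lambda_J\ge2L$. Starting from the free solver at $\lambda_J$, it applies Proposition 3.8 until it has a $4\rho$-solver. It then sets $\alpha=\varepsilon/20$ and $T=\lceil12000\rho\Delta/\varepsilon^2\rceil$, and repeats the following for $t=0,\dots,T-1$:

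1. Run the $4\rho$-solver on $(f,y_t,\alpha)$ to obtain $x_t$.
2. Take a $(900k(4\rho),\alpha)$-sketch $\hat g_t$ of $\nabla f(x_t)$.
3. Set $y_{t+1}=y_t-\hat g_t/(160\rho)$.

The output is $x_t$ for a uniformly random $t$. Define

$$
B_*=\sup_{\rho\le\lambda\le L}k(\lambda)\sqrt{\lambda/\rho},\qquad\chi=\exp\Big(C\sqrt{\log(16\kappa)\log\log(16\kappa)}\Big).
$$

Note that $\chi=\kappa^{o(1)}$ as $\kappa\to\infty$.

**Theorem 3.9.** *Under Assumptions 2.1, 3.1 and 3.2, CascadeZO with a suitable $K=K(\kappa)$ returns an $\varepsilon$-stationary point. Its expected number of queries is at most*

$$
\chi\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\Big(B_*+k(\rho)\frac{\sigma^2}{\varepsilon^2}\Big).
$$

The proof is in Appendix E.

The full function $k$ need not be known. Given any number $\bar B\ge B_*+k(\rho)\sigma^2/\varepsilon^2$, the function $\bar B\min\{\sqrt{\rho/\lambda},\varepsilon^2/\sigma^2\}$ also satisfies Assumption 3.2. Using it makes the last factor in the theorem at most $2\bar B$.

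**Corollary 3.10 (Schatten Bounds).** *Let $p\in[1/2,1]$ and $M\ge\rho^p$. Suppose that Assumption 2.1 holds and that $f$ is $C^2$, with $\nabla^2f(x)\succeq-\rho I$ and $\sum_i|\lambda_i(\nabla^2f(x))|^p\le M$ for all $x$. Then the expected number of queries is at most*

$$
\Big(\frac M{\rho^p}\Big)^{1+o(1)}\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\qquad\text{as }M/\rho^p\to\infty.
$$

*Proof.* Take $L=M^{1/p}$ and $k(\lambda)=M/\lambda^p$. Then $B_*=k(\rho)=M/\rho^p$ and $\kappa\le(M/\rho^p)^2$. ∎

For another example, suppose that the $i$-th largest absolute eigenvalue is at most $L/i^2$. Then $k(\lambda)=2\sqrt{L/\lambda}$ is valid. With $\sigma=0$ and $\rho\Delta\ge\varepsilon^2$, CascadeZO uses $O(\chi\sqrt{L\rho}\,\Delta/\varepsilon^2)$ function values. Up to $\chi$, this equals the number of *gradients* in the accelerated bound of Carmon et al. (2018). The trace-norm bound gives $O(L\Delta/\varepsilon^2)$.

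## 4. Lower Bounds

### 4.1. Hard Instances

We allow arbitrary randomized algorithms, with adaptive queries anywhere in $\mathbb R^d$.

**Theorem 4.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $n\le d$ and $\ell>0$ satisfy*

$$
C_0\le\frac{\ell\Delta}{\varepsilon^2}\le\frac{n}{C_0\log\big(2n(1+\sigma^2/\varepsilon^2)\big)}.\tag{4}
$$

*Consider the $C^\infty$ losses that depend on the first $n$ coordinates, have $\|\nabla^2f\|_{\rm op}\le\ell$ and initial gap at most $\Delta$, and satisfy Assumption 2.1 with $\bar L=C_0\ell(1+\sigma/\varepsilon)$. Any algorithm that returns an $\varepsilon$-stationary point for all of them makes, on one of them, an expected number of queries at least*

$$
c_0\,n\,\frac{\ell\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).
$$

The proof is in Appendix F. It builds on randomly rotated chains (Carmon et al., 2020) and Bernoulli masking (Arjevani et al., 2023). We add a separate hidden key for each link. The key is visible only at bounded distance from the span of the links already found, so long query vectors cannot reveal it cheaply. Peng et al. (2026) study related exact-value lower bounds, with a focus on deterministic algorithms.

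### 4.2. Optimality

**Corollary 4.2.** *Allow any finite $\bar L$, known to the algorithm.*

*(i) In Corollary 3.10, suppose that $n=\lfloor M/\rho^p\rfloor\le d$ and $\ell=\rho$ satisfy (4). Then the minimax expected number of queries is*

$$
n^{1+o(1)}\,\frac{\rho\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).
$$

*(ii) Fix $L=\ell_1\ge\dots\ge\ell_d\ge0$. Consider losses satisfying Assumptions 2.1 and 3.1 whose $i$-th largest absolute Hessian eigenvalue is everywhere at most $\ell_i$. Put $k(\lambda)=\sum_i\min\{1,\ell_i/\lambda\}$. Let $n$ maximize $n\min\{\ell_n,\rho\}$, and put $\ell=\min\{\ell_n,\rho\}$. If (4) holds and $\sigma^2/\varepsilon^2\ge B_*/k(\rho)$, then the minimax expected number of queries is between $c/\log(ed)$ and $4\chi$ times*

$$
\frac{\Delta\sigma^2}{\varepsilon^4}\sum_{i=1}^d\min\{\ell_i,\rho\}.
$$

*Proof.* Theorem 3.9 gives both upper bounds. Each class contains the losses of Theorem 4.1. In (ii), the choice of $n$ gives $\min\{\ell_i,\rho\}\le n\ell/i$, so the sum is at most $n\ell\log(ed)$. ∎

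Table 1 compares the guarantees for $p=1/2$.

**Table 1.** Query bounds divided by $\rho\Delta/\varepsilon^2\ge1$, with $n=M/\sqrt\rho$. On this class, both $L$ and the trace norm can be as large as $M^2$.

| Result | $\sigma=0$ | General $\sigma$ |
|---|---|---|
| Ghadimi & Lan (2013) | $dn^2$ | $dn^2(1+\sigma^2/\varepsilon^2)$ |
| Akiyama (2026) | $n^2$ | different noise model |
| **CascadeZO** | $n^{1+o(1)}$ | $n^{1+o(1)}(1+\sigma^2/\varepsilon^2)$ |
| Lower bound, under Corollary 4.2(i) | $n$ | $n(1+\sigma^2/\varepsilon^2)$ |

## 5. Conclusion

For smooth weakly convex losses, the dimension in ZO optimization can be replaced by effective dimensions measured at and above the scale of the negative curvature. The sharp directions never have to be identified, so their coupling and rotation cause no difficulty. CascadeZO attains a rate governed by the sum of square roots of the absolute Hessian eigenvalues. Under the conditions of Corollary 4.2(i), no algorithm improves on it by more than a subpolynomial factor.

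## 6. Limitations

Our results concern query complexity with exact arithmetic, and we report no experiments. The constants are large. CascadeZO uses dense perturbations and keeps several parameter-sized vectors per scale, so it does not have inference-level memory. It needs global bounds on $L$, $\rho$, $\sigma$, $\bar L$ and $\Delta$, and either $k$ or $\bar B$.

The lower bound is restricted to the range (4), and it does not exclude gains from variance reduction when $\bar L$ is small. We do not prove that the term $B_*$ is optimal for every spectrum.

## Impact Statement

This is a theoretical study of optimization from function values. We foresee no societal effects specific to it.

## A. Proof of Lemma 3.4

We use three standard facts (Boucheron et al., 2013):

- The Gaussian Poincaré inequality: $\operatorname{Var}X(G)\le\mathbb E|\nabla X(G)|^2$.
- Gaussian concentration: $\mathbb P(X(G)>\mathbb EX(G)+t)\le e^{-t^2/2}$ for $1$-Lipschitz $X$.
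- Change of measure: $\mathbb E_QY\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^Y$.

Using the last fact with Gaussian measures to control a supremum follows Catoni & Giulini (2017).

The case $s=0$ is trivial. By translation and scaling, assume $a=0$ and $\lambda=s=1$.

**Step 1: A Fixed Point.** For $r>0$, let $R(w)=\mathbb E\phi(w+rG)-\phi(w)$. Gaussian integration by parts gives $\frac{d}{dr}\mathbb E\phi(w+rG)=r\,\mathbb E\operatorname{tr}\nabla^2\phi(w+rG)$. Hence

$$
|R(w)|\le r^2k\qquad\text{for all }w.\tag{5}
$$

Since $\nabla R$ is $2$-Lipschitz, $|\nabla R|^2\le4(R-\inf R)\le8r^2k$. Also $\|\nabla^2\phi\|_F^2\le2k$, so the Poincaré inequality bounds the total variance of $\nabla\phi(w+rG)$ by $2r^2k$. Adding the squared mean and the variance,

$$
\|\nabla\phi(w+rG)-\nabla\phi(w)\|_2\le4r\sqrt k\qquad\text{for all }w,r.\tag{6}
$$

This proves (2).

**Step 2: All Points at Once.** Put

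$$
X(w,G)=|\nabla\phi(w+G)-\nabla\phi(w)|,\qquad Y=(X-4\sqrt k)_+.
$$

The function $X$ is $1$-Lipschitz in $G$. By (6) and concentration, $\mathbb E_Ge^{Y(w,G)^2/4}\le2$ for every $w$. Let $G'$ be an independent standard Gaussian and define $W(G)=\mathbb E_{G'}e^{Y(rG',G)^2/4}$. Then $W\ge1$ and $\mathbb EW\le2$.

Fix $G$ with $W(G)<\infty$. Change of measure from $\mathcal N(0,r^2I)$ to $\mathcal N(v,r^2I)$ gives, for every $v$,

$$
\mathbb E_{G'}Y(v+rG',G)^2\le2|v|^2/r^2+4\log W(G).
$$

Apply (6), with $G'$ as the Gaussian, at the two points $v$ and $v+G$. This yields

$$
X(v,G)\le\mathbb E_{G'}X(v+rG',G)+8r\sqrt k\le\frac{\sqrt2|v|}r+2\sqrt{\log W(G)}+(4+8r)\sqrt k.
$$

Choose $r=\sqrt2/\delta$. The supremum in (3) is nonnegative and at most $2\sqrt{\log W}+(4+8\sqrt2/\delta)\sqrt k$. Since $\mathbb E\log W\le\log2$, its norm is at most $20\sqrt k/\delta$. ∎

## B. Proof of Proposition 3.5

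We first split the error of a sketch into a short vector and an exactly Gaussian vector.

**Lemma B.1.** *On an enlarged probability space, an $(m,\alpha)$-sketch of $g=\nabla h(x)$ has the form $\hat g=g+r+sG$. Here $s\ge0$, and $G\sim\mathcal N(0,I)$ is independent of the pair consisting of $s$ and the past. Conditionally on the past,*

$$
\|s\|_2\le\frac{|g|+\alpha}{\sqrt m},\qquad\|r\|_2\le\frac{3(|g|+\alpha)}{\sqrt m}.
$$

*Proof.* Let $\gamma_i$ be the sample gradient at $x$, minus the sample gradient at $b$ if $h$ is tilted. Then $\mathbb E\gamma_i=g$ and

$$
\frac{\mathbb E|\gamma_i|^2}P\le\frac{|g|^2+2\sigma^2}P\le\frac{|g|^2+\alpha^2}m.
$$

Each central difference is within $L(\xi)\nu|u_i|^2/2$ of its directional derivative, and $\mathbb E|u_i|^6\le(d+4)^3$. So replacing $D_i$ by $\langle\gamma_i,u_i\rangle$ changes $\hat g$ by at most $\alpha/\sqrt m$ in $\|\cdot\|_2$. We include this change in $r$.

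Let $e_i=\gamma_i/|\gamma_i|$, or any fixed unit vector if $\gamma_i=0$. Put $t_i=\langle u_i,e_i\rangle$, draw fresh $t_i'\sim\mathcal N(0,1)$, and set $G_i=u_i+(t_i'-t_i)e_i$. The $G_i$ are independent standard Gaussians, independent of all $(\gamma_j,t_j)$. Moreover,

$$
\langle\gamma_i,u_i\rangle u_i=|\gamma_i|t_iG_i+t_i(t_i-t_i')\gamma_i.
$$

The average of the first terms is $sG$, with $s^2=P^{-2}\sum_i|\gamma_i|^2t_i^2$. If $s=0$, take $G=G_1$. The second terms are independent, with mean $g$ and second moment $4\mathbb E|\gamma_i|^2$. Their average minus $g$ is the rest of $r$. Both bounds follow. ∎

To prove the proposition, write $\hat g_i=g_i+r_i+s_iG_i$ and set

$$
v=\sum_{i=1}^Nc_i(g_i+r_i),\qquad a_i=y+\sum_{j\le i}c_js_jG_j.
$$

Then $y+\sum_ic_i\hat g_i=a_N+v$ and $\lambda\|v\|_2\le4NA\Gamma$.

Apply (3) at the center $a_{i-1}$, conditionally on $s_i$ and the past. Since (3) holds for all $v$ simultaneously, it applies to our random $v$ and gives

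$$
|\nabla\phi(a_i+v)-\nabla\phi(a_{i-1}+v)|\le\delta\lambda|v|+Z_i,\qquad\|Z_i\|_2\le\frac{20A\Gamma}\delta\sqrt{k/m}.
$$

Sum over $i$ to pass from $a_N+v$ to $y+v$. Then remove $\sum_ic_ir_i$ using the Lipschitz bound on $\nabla\phi$. The total error is at most

$$
NA\Gamma\Big(4N\delta+\frac{20}\delta\sqrt{k/m}+\frac3{\sqrt m}\Big).
$$

Taking $\delta=(k/m)^{1/4}$ finishes the proof. ∎

## C. Proof of Proposition 3.7

Put $q=\nabla h_\lambda(y)$ and $m=(84/\eta)^2k(\lambda)$. Obtain $x_1$ from the solver on $(h,y,\alpha)$. Given $x_i$, let $g_i=\nabla h(x_i)$ and take an $(m,\alpha)$-sketch $\hat g_i$. Obtain $x_{i+1}$ from the solver on

$$
\big(h^{(i)},\ y-\hat g_i/\lambda,\ \alpha\big),\qquad h^{(i)}=h-\langle g_i,\cdot\rangle=f-\langle\nabla f(x_i),\cdot\rangle.
$$

The function $h^{(i)}$ is again a tilt.

Completing the square gives $\nabla h^{(i)}_\lambda(z)=\nabla h_\lambda(z+g_i/\lambda)-g_i$. With $q_i=\nabla h_\lambda(y+(g_i-\hat g_i)/\lambda)$, the solver therefore guarantees

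$$
\|g_{i+1}-q_i\|_2\le\tfrac12\|q_i-g_i\|_2+\alpha.
$$

Let $e_i=\|g_i-q\|_2$. Lemma B.1 and (2) give

$$
\|q_i-q\|_2\le7\sqrt{k(\lambda)/m}\,(\|g_i\|_2+\alpha)\le\tfrac\eta{12}(|q|+e_i+\alpha).
$$

Consequently,

$$
e_{i+1}\le\tfrac12e_i+\alpha+\tfrac32\|q_i-q\|_2\le\tfrac34e_i+\tfrac\eta8|q|+\tfrac54\alpha.
$$

Since $e_1\le|q|/2+\alpha$, the error after $\lceil\log_{4/3}(1/\eta)\rceil$ repetitions is at most $\eta|q|+6\alpha$. Run the procedure with $\alpha/6$ in place of $\alpha$. Each repetition uses one solver call and one sketch, which gives the stated cost. ∎

## D. Proof of Proposition 3.8

Put $\mu=\lambda/K$ and $\mu'=\lambda/(K-1)$, so that $1/\mu=1/\lambda+1/\mu'$. Throughout, $K=2^I$ exceeds a large absolute constant.

### D.1. A Robust First-Order Method

Let $\phi$ satisfy $-\frac\mu2I\preceq\nabla^2\phi\preceq\lambda I$. Define $\Psi_0=\phi+\frac{\mu'}2|\cdot-y|^2$. Let $w^*$ be its minimizer, and put $q=\nabla\phi(w^*)=\mu'(y-w^*)$.

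The method has stages $i=0,\dots,I$, with

$$
a_i=2^{i-1}\mu,\qquad b=3\lambda,\qquad\tau_i=\sqrt{a_i/b},\qquad N_i=\lceil4\log K/\tau_i\rceil.
$$

Set $o_0=y$. Stage $i$ starts at $x=z=o_i$ and makes $N_i$ steps of Nesterov's (2004) method:

$$
w=\frac{x+\tau_iz}{1+\tau_i},\qquad x^+=w-\frac Ub,\qquad z^+=(1-\tau_i)z+\tau_iw-\frac{\tau_i}{a_i}U.
$$

Here $U=\tilde g+\nabla(\Psi_i-\phi)(w)$, where the *input* $\tilde g$ stands in for $\nabla\phi(w)$. Let $o_{i+1}$ be the last $x$, and put $\Psi_{i+1}=\Psi_i+\frac{a_i}2|\cdot-o_{i+1}|^2$. The final point is $o_{I+1}$. For $i\le I$, the function $\Psi_i$ is $a_i$-strongly convex and $b$-smooth.

**Lemma D.1.** *Let $\beta\ge|q|/K$. Suppose that each input in stage $i$ has the form $\tilde g=\nabla\phi(w)+\zeta+e$, where*

$$
\mathbb E[\zeta\mid\text{past}]=0,\qquad\|\zeta\|_2\le\beta/\sqrt{\tau_i},\qquad\|e\|_2\le\beta.\tag{7}
$$

*(a) Every query point $w$, and the final point, satisfies $\lambda\|w-w^*\|_2\le K^3\beta$. This requires (7) only at the preceding steps.*

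*(b) We have $\|\nabla\phi(o_{I+1})-q\|_2\le420I\beta$.*

*(c) For arbitrary inputs, each of these points equals $y+\sum_tc_t\tilde g_t$. The sum is over the preceding steps, and the $c_t$ are deterministic scalars with $|c_t|\le K^3/\lambda$.*

*Proof.* **One stage.** Drop the index $i$, let $x^*$ minimize $\Psi$, and put

$$
\mathcal E=\Psi(x)-\Psi(x^*)+\tfrac a2|z-x^*|^2.
$$

First take the exact gradient $U=\nabla\Psi(w)$, and let $v=(1-\tau)z+\tau w-x^*$. Smoothness and $\tau^2/a=1/b$ give

$$
\mathcal E^+\le\Psi(w)-\Psi(x^*)-\langle U,\tau v\rangle+\tfrac a2|v|^2.
$$

We have $\tau v=(1-\tau)(w-x)+\tau(w-x^*)$ and $|v|^2\le(1-\tau)|z-x^*|^2+\tau|w-x^*|^2$. Convexity between $w$ and $x$, and strong convexity between $w$ and $x^*$, now give $\mathcal E^+\le(1-\tau)\mathcal E$.

Adding $\zeta$ to $U$ increases $\mathbb E\mathcal E^+$ by at most $\|\zeta\|_2^2/b$. Adding $e$ afterwards increases $\sqrt{\mathcal E^+}$ by at most $|e|/\sqrt b$, because $\sqrt{\Psi-\Psi(x^*)}$ is $\sqrt{b/2}$-Lipschitz. Thus $u=(\mathbb E\mathcal E)^{1/2}$ satisfies

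$$
u^+\le\sqrt{(1-\tau)u^2+\beta^2/(\tau b)}+\beta/\sqrt b.
$$

The right side is increasing and $\sqrt{1-\tau}$-Lipschitz in $u$. At $u=4\beta/\sqrt a$, it is at most $u$. Initially $\mathcal E\le b|o_i-x^*|^2$. After $t$ steps, each of $x,z,w$ is therefore within

$$
e^{-\tau t/2}\,\frac{\sqrt2}\tau\,\|o_i-x^*\|_2+\frac{6\beta}a\tag{8}
$$

of $x^*$ in $\|\cdot\|_2$. For $t=N_i$, the coefficient of $\|o_i-x^*\|_2$ is at most $1/K$.

**All stages.** Let $w_i^*$ minimize $\Psi_i$, and put $d_i=\|o_{i+1}-w_i^*\|_2$. Comparing the values of $\Psi_{i+1}$ at $w_{i+1}^*$ and $w_i^*$ gives

$$
|w_{i+1}^*-o_{i+1}|\le|w_i^*-o_{i+1}|.
$$

Also $|o_0-w^*|\le K\beta/\mu$. By (8) and induction,

$$
d_i\le12\beta/a_i,\qquad\|w_{i+1}^*-w_i^*\|_2\le2d_i.
$$

It follows that $\|o_i-w_i^*\|_2\le K\beta/\mu$ and $\|w_i^*-w^*\|_2\le96\beta/\mu$. Since $\tau_i^2\ge1/(6K)$, (8) gives

$$
\lambda\|w-w^*\|_2\le(\sqrt{12}\,K^{5/2}+108K)\beta\le K^3\beta.
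$$

This proves (a).

For $i<I$, we have $\|w_I^*-o_{i+1}\|_2\le d_i+2\sum_{j>i}d_j\le36\beta/a_i$. Optimality of $w_I^*$ gives

$$
\nabla\Psi_0(w_I^*)=-\sum_{i<I}a_i(w_I^*-o_{i+1}).
$$

As $\Psi_0$ is $2\lambda$-smooth, $\|\nabla\Psi_0(o_{I+1})\|_2\le36I\beta+2\lambda d_I\le84I\beta$. Finally, strong convexity gives, at every $w$,

$$
|\nabla\phi(w)-q|\le|\nabla\Psi_0(w)|+\mu'|w-w^*|\le5|\nabla\Psi_0(w)|.
$$

This proves (b).

For (c), the displacements from $y$ are linear in the inputs, with scalar coefficients that do not depend on $\phi$. To bound one coefficient, take $\phi=0$, let the corresponding input be a unit vector, and let all other inputs vanish. Then apply (a) with $\beta=1$. ∎

### D.2. The New Solver

Given $(h,y,\alpha)$, take $\phi=h_\lambda$. It satisfies the hypothesis of Section D.1 because $2\rho\le\mu/2$.

The vector $q$ of that section equals $q'=\nabla h_\mu(y)$. Indeed, $\bar x=y-q'/\mu$ satisfies $\nabla h(\bar x)=q'$. Hence $\nabla h_\lambda$ equals $q'$ at $\bar x+q'/\lambda=y-q'/\mu'$, so this point is $w^*$.

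Set

$$
\eta=K^{-4},\qquad m=K^{40}k(\lambda),\qquad\alpha'=\frac\alpha{12000I^2}.
$$

Run the method of Section D.1. At a query point $\hat w$ in stage $i$, form the input as follows.

1. Let $l_*$ be the least integer with $4^{l_*}\ge1/\tau_i$. Independently of everything else, draw $\Lambda\in\{0,\dots,l_*\}$ with $\mathbb P(\Lambda\ge l)=4^{-l}$.
2. For $0\le l\le\Lambda$, run the refined $\lambda$-solver at $\hat w$, with relative error $\eta$ and tolerance $2^{l_*-l}\alpha'$. Let $g^l$ be the gradient of $h$ at its output, and take an $(m,\alpha')$-sketch $\hat g^l$.
3. Use the input $\hat g^0+\sum_{l=1}^\Lambda4^l(\hat g^l-\hat g^{l-1})$.

At the final point, run the refined solver with tolerance $\alpha'$ and return its output.

### D.3. Accuracy

For the analysis, imagine that step 2 is performed for all $l\le l_*$, with the unused sketches given weight zero.

Define a *shadow run* of the same linear method, with inputs

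$$
\tilde g=g^0+\sum_{l=1}^\Lambda4^l(g^l-g^{l-1}).
$$

Here the $g^l$ are the vectors from the actual run. Write $w$ for the shadow point corresponding to $\hat w$. Put

$$
\beta=\frac{|q|}K+\frac\alpha{1000I},
$$

so that $\alpha'\le\beta/(12I)$. We prove by induction over the steps that (7) holds for the shadow run, and that

$$
\|\nabla\phi(\hat w)-\nabla\phi(w)\|_2\le\beta/4,\qquad\|g^l\|_2\le4K^3\beta.\tag{9}
$$

Step 2 takes $O(I^2\sqrt K)\le K$ sketches in total. Each has weight at most $4^{l_*}\le K$ in absolute value in its input. By Lemma D.1(c), the points $\hat w$ and $w$ have the form in Proposition 3.5, with $A=K^4$. For that proposition, all the variables $\Lambda$ may be drawn in advance. The induction hypothesis gives $\Gamma\le5K^3\beta$, so

$$
\|\nabla\phi(\hat w)-\nabla\phi(w)\|_2\le27K^2\cdot K^4\cdot5K^3\beta\cdot K^{-10}\le\beta/4.
$$

Lemma D.1(a) now gives $\|\nabla\phi(\hat w)\|_2\le3K^3\beta$. By Proposition 3.7,

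$$
\|g^l-\nabla\phi(\hat w)\|_2\le3\beta/K+2^{l_*-l}\alpha'.\tag{10}
$$

This proves the second part of (9).

Set $e=g^{l_*}-\nabla\phi(w)$ and $\zeta=\tilde g-g^{l_*}$. By (9) and (10), $\|e\|_2\le\beta$. Moreover,

$$
\zeta=\sum_{l=1}^{l_*}\big(4^l\mathbf 1\{\Lambda\ge l\}-1\big)(g^l-g^{l-1}).
$$

The current $\Lambda$ is independent of the earlier steps and of the current $g^l$. So $\zeta$ has conditional mean zero. Using (10), $l_*\le I$ and $4^{l_*}\le4/\tau_i$,

$$
\|\zeta\|_2\le\sum_{l=1}^{l_*}2^l\|g^l-g^{l-1}\|_2\le2^{l_*}\big(12\beta/K+3I\alpha'\big)\le\beta/\sqrt{\tau_i}.
$$

This completes the induction.

The argument for $e$ also applies at the final point. With Lemma D.1(b), the returned point $x$ satisfies

$$
\|\nabla h(x)-q\|_2\le421I\beta\le|q|/2+\alpha.
$$

### D.4. Cost

A refined call with tolerance $t$ costs $B'+V'\sigma^2/t^2$ in expectation, where

$$
B'=O(I)\big(B+K^8k(\lambda)\big),\qquad V'=O(I)\big(V+K^8k(\lambda)\big).
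$$

The expected cost of the calls in one step of stage $i$ is at most

$$
\sum_{l=0}^{l_*}4^{-l}\Big(B'+\frac{V'\sigma^2}{4^{l_*-l}\alpha'^2}\Big)\le2B'+(I+1)\tau_i\frac{V'\sigma^2}{\alpha'^2}.
$$

We have $\sum_iN_i=O(I\sqrt K)$ and $\sum_iN_i\tau_i=O(I^2)$. So all calls, including the last one, cost

$$
O(I\sqrt K)\,B'+O(I^7)\,V'\sigma^2/\alpha^2.
$$

The sketches in step 2 cost at most $K^{42}k(\lambda)(1+\sigma^2/\alpha^2)$. For large $I_0$, the sum is within the stated bound. ∎

## E. Proof of Theorem 3.9

**Step 1: Cost of the Solver.** Unrolling Proposition 3.8 gives a $4\rho$-solver with

$$
B\le K^{43}\sum_{j=1}^J(I^9\sqrt K)^{j-1}k(\lambda_j),\qquad V\le K^{43}\sum_{j=1}^JI^{9(j-1)}k(\lambda_j).
$$

For $1\le j\le J$, we have $\rho K^{j-1}\in[\rho,L]$. Monotonicity of $k$ gives $K^{(j-1)/2}k(\lambda_j)\le B_*$ and $k(\lambda_j)\le k(\rho)$. Choose

$$
I=\max\Big\{I_0,\Big\lceil\sqrt{\log(16\kappa)\log\log(16\kappa)}\Big\rceil\Big\}.
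$$

Since $J\le1+(\log_2\kappa)/I$, we have $JI^{9J}K^{43}\le\chi$. Thus $B\le\chi B_*$ and $V\le\chi k(\rho)$.

**Step 2: One-Step Descent.** Put $\lambda=4\rho$, $\phi=f_\lambda$, $k=k(\lambda)$ and $\eta_0=1/(40\lambda)$. Condition on the past up to $y=y_t$. Let $q=\nabla\phi(y)$, $g=\nabla f(x_t)$ and $\Gamma=\frac32|q|+2\alpha$.

The solver gives $\|g-q\|_2\le|q|/2+\alpha$, so $\|g\|_2+\alpha\le\Gamma$. Lemma B.1 gives $\hat g_t=g+r+sG$, with $\|r\|_2\le\Gamma/10$ and $\|s\|_2\le\Gamma/(30\sqrt k)$. Put $y'=y-\eta_0sG$. By smoothness,

$$
\phi(y_{t+1})\le\phi(y')-\eta_0\langle\nabla\phi(y'),g+r\rangle+\tfrac\lambda2\eta_0^2|g+r|^2.
$$

The rescaled form of (5) gives $\mathbb E\phi(y')\le\phi(y)+\lambda k\eta_0^2\|s\|_2^2$. By (2), $\|\nabla\phi(y')-q\|_2\le4\lambda\eta_0\sqrt k\|s\|_2$. Since $\|g+r\|_2\le1.1\Gamma$, these bounds combine to

$$
\mathbb E\phi(y_{t+1})\le\phi(y)-\eta_0\mathbb E\langle q,g+r\rangle+\lambda\eta_0^2\Gamma^2.
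$$

Now

$$
\mathbb E\langle q,g+r\rangle\ge0.35|q|^2-1.2\alpha|q|\ge|q|^2/4-3.6\alpha^2,
$$

and $\Gamma^2\le4.5|q|^2+8\alpha^2$. Therefore

$$
\mathbb E\phi(y_{t+1})\le\phi(y)-\eta_0\big(|q|^2/8-4\alpha^2\big).
$$

**Step 3: Telescoping.** We have $\phi(y_0)-\inf\phi\le\Delta$. Hence the average of $\mathbb E|\nabla\phi(y_t)|^2$ over $t<T$ is at most $1280\rho\Delta/T+32\alpha^2$. The solver also gives

$$
\mathbb E|\nabla f(x_t)|^2\le4.5\,\mathbb E|\nabla\phi(y_t)|^2+2\alpha^2.
$$

So the output satisfies

$$
\mathbb E|\nabla f(\hat x)|^2\le5760\rho\Delta/T+146\alpha^2\le\varepsilon^2.
$$

Each iteration uses one solver call and one sketch. The sketch costs $O(k(\rho)(1+\sigma^2/\varepsilon^2))$ queries, and $k(\rho)\le B_*$. Enlarging the constant in $\chi$ finishes the proof. ∎

## F. Proof of Theorem 4.1

We work in $\mathbb R^n$, start at $0$, and rescale at the end.

**Step 1: Construction.** Fix a smooth nonincreasing $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\gamma\le1/2$ be a small absolute constant, and put $\theta=\gamma^2/10$ and $R=C_2\sqrt T$. The constants $\gamma$ and $C_2$ are chosen below.

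For $1\le T\le n/4$, draw a uniformly random orthonormal family $u_1,v_1,\dots,u_T,v_T$. The $u_j$ are the links and the $v_j$ are their keys. Write $y_j=\langle u_j,x\rangle$ and $z_j=\langle v_j,x\rangle$. Define

$$
\psi(y)=\int_{-\infty}^y\Big(1-\omega\big(\tfrac s{2\theta}\big)\Big)\omega(s)\,ds,\qquad D(x)=|x|^2-\sum_jy_j^2\big(1-\omega(y_j^2/\theta^2)\big),
$$

$$
w_j(x)=\omega(4y_j)\;\omega\Big(D(x)+2\sum_{l<j}\omega(4y_l-1)\Big),
$$

$$
g(x)=\sum_jw_j(x)\Big[\gamma z_j+\gamma^2\big(1-\omega(4z_j/\gamma)\big)e^{y_j}\Big].
$$

For $\xi\sim\mathrm{Bernoulli}(\pi)$ with $0<\pi\le1$, let

$$
F(x;\xi)=\frac{|x|^2}2-\omega\Big(\frac{|x|^2}{R^2}\Big)\Big(\sum_j\psi(y_j)+\frac\xi\pi g(x)\Big),\qquad f=\mathbb EF.
$$

**Step 2: Regularity.** Let $x_\perp$ be the component of $x$ orthogonal to all the $u_j$. Then

$$
D=|x_\perp|^2+\sum_jy_j^2\,\omega(y_j^2/\theta^2).
$$

So the argument of the second factor of $w_j$ is nonnegative, and its Hessian is bounded independently of $\theta$ and $T$. Its gradient is therefore bounded wherever its value is at most $2$. Consequently $w_j$ has gradient and Hessian bounded by absolute constants.

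At any point, only the first index with $y_j\le1/2$ can contribute to $g$ or its derivatives. On the support of $w_j$, we have $y_j\le1/2$ and $|z_j|\le\sqrt2$. Thus

$$
|g|\le C_1\gamma,\qquad|\nabla g|\le C_1\gamma,\qquad\|\nabla^2g\|_{\rm op}\le C_1,
$$

with $C_1$ independent of $\gamma$. Fix $\gamma$ so that $C_1\gamma\le1/8$.

The sum $\sum_j\psi(y_j)$ lies in $[0,2T]$. Its gradient has norm at most $\sqrt T$, and its Hessian has norm $O(1/\theta)$. The radial cutoff has gradient $O(1/R)$ and Hessian $O(1/R^2)$. For large $C_2$, it follows that

$$
\|\nabla^2f\|_{\rm op}\le C_3,\qquad f(0)-\inf f\le3T,
$$

$$
\mathbb E|\nabla F-\nabla f|^2\le\frac{1-\pi}\pi,\qquad\mathbb EL(\xi)^2\le\frac C\pi.
$$

**Step 3: No Early Stationary Point.** We claim that

$$
|\nabla f(x)|>\theta\qquad\text{whenever }|x|\ge R\text{ or }y_T\le\theta.\tag{11}
$$

If $|x|\ge R$, then $|\nabla f|\ge R-\sqrt T-1-CT/R\ge1$ for large $C_2$.

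Otherwise, suppose that $|x|<R$, $y_T\le\theta$ and $|\nabla f(x)|\le\theta$. Put $f_0=|x|^2/2-\sum_j\psi(y_j)$. Near $x$ we have $f=f_0-g$, so $|\nabla f_0(x)|<1/4$.

The function $y-\psi'(y)$ equals $y$ for $y\le2\theta$, and equals $y-1$ on $[4\theta,1]$. Hence every $y_l$ lies in $(-1/4,4\theta)\cup(3/4,\infty)$. Also $D\le|\nabla f_0|^2<1$.

Let $j$ be the first index with $y_j<4\theta$. Near $x$, we have $w_j=1$, and all other weights vanish. Since $\omega$ is nonincreasing, $\partial f/\partial z_j\le z_j-\gamma$. So $z_j\ge\gamma-\theta>\gamma/2$, and therefore

$$
\frac{\partial f}{\partial y_j}=y_j-\psi'(y_j)-\gamma^2e^{y_j}\le4\theta-10\theta e^{-1/4}<-\theta.
$$

This contradiction proves (11).

**Step 4: An Idealized Oracle.** Suppose that $n\ge CT\log(2n/\pi)$ for a large $C$. Put

$$
n_0=\lfloor\gamma^2n/3000\rfloor,\qquad Q=\lfloor Tn_0/(10\pi)\rfloor.
$$

Stop the algorithm after $Q$ queries. By Markov's inequality, with probability at least $0.9$, fewer than $Tn_0$ of the first $Q$ samples equal $1$. Condition on such a sample sequence and on the algorithm's random bits.

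A query, or the output, belongs to *stage $j$* if the number of preceding samples equal to $1$ lies in $[(j-1)n_0,jn_0)$. Thus $j\le T$.

In stage $j$, the idealized oracle evaluates the formula for $F$ with two changes. It replaces $y_l$ by $0$ for all $l\ge j$, leaving $|x|$ unchanged, and it deletes the exponential term of index $j$. Its answer depends on the hidden vectors only through $(u_l,v_l)_{l<j}$ and, when $\xi=1$, the number $z_j$.

Let $\Pi_j$ project onto the orthogonal complement of $(u_l,v_l)_{l<j}$. Call a point $x$ in stage $j$ *good* if $|x|\ge\sqrt2R$, or if both of the following hold:

- (G1) $|y_l|\le\theta$ for all $l\ge j$.
- (G2) $|\Pi_jx|^2>2$ or $z_j\le\gamma/4$.

The true and idealized answers agree at good points. Indeed, under (G1), the replacement changes none of $\psi(y_l)$, $D$ and $w_l$, and $w_l=0$ for $l>j$. Moreover $D\ge|\Pi_jx|^2$. So (G2) forces the deleted term to vanish.

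**Step 5: All Points Are Good.** Consider one point $x$ in stage $j$ of the idealized run.

For (G1), condition on all the keys and on $u_1,\dots,u_{j-1}$. This determines $x$. Each $u_l$ with $l\ge j$ is then uniform on the unit sphere of a subspace of dimension at least $n/2$. If $|x|<\sqrt2R$, concentration on the sphere bounds the probability that (G1) fails by $2Te^{-cn/T}$.

For (G2), condition instead on $(u_l,v_l)_{l<j}$. Then $v_j$ is uniform on the unit sphere of the range of $\Pi_j$. The point $x$ depends on $v_j$ through at most $2n_0-2$ adaptively chosen linear measurements.

Orthonormalize the projected measurement directions in order, append $\Pi_jx$, and pad to $2n_0$ directions. Each direction is determined by the preceding measurements. By rotational invariance, applied successively, the coordinates of $v_j$ in these directions have the law of $2n_0$ fixed coordinates of a uniform unit vector. Their norm has mean at most $\sqrt{4n_0/n}\le\gamma/27$. If (G2) fails, this norm exceeds $\gamma/(4\sqrt2)$. By concentration on the sphere, this has probability at most $2e^{-cn}$.

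There are at most $2Q+1$ points, and $Q\le n^2/\pi$. By the assumption on $n$, all are good with probability at least $0.9$. The true and idealized runs then coincide, and (11) applies to the output.

Suppose that the algorithm uses at most $Q/10$ expected queries on every instance. It exceeds $Q$ queries with probability at most $0.1$. Therefore $|\nabla f(\hat x)|>\theta$ with probability at least $0.7$. Some fixed orthonormal family then has $\mathbb E|\nabla f(\hat x)|^2>\theta^2/2$.

**Step 6: Rescaling.** Replace $F(x;\xi)$ by $(\ell r^2/C_3)F(x/r;\xi)$, and choose

$$
r=\frac{2C_3\varepsilon}{\theta\ell},\qquad T=\Big\lfloor\frac{\theta^2\ell\Delta}{12C_3\varepsilon^2}\Big\rfloor,\qquad\frac1\pi=1+\frac{\theta^2\sigma^2}{4\varepsilon^2}.
$$

Gradients are multiplied by $2\varepsilon/\theta$. The Hessian norm is at most $\ell$, the gap is at most $\Delta$, and the variance is at most $\sigma^2$. For large $C_0$, the bound on $\bar L$ holds, and (4) gives $1\le T\le n/4$ and the condition in Step 4.

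An algorithm with at most $Q/10$ expected queries thus has $\mathbb E|\nabla f(\hat x)|^2>2\varepsilon^2$ on some instance. Since

$$
\frac Q{10}\ge c_0\,n\,\frac{\ell\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big),
$$

the theorem follows. ∎
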